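# Quaternionic Observers under Loss of Output Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many states a fixed quaternionic observer with dynamic gain needs to keep a large decay rate $\sigma$ when some of the four real channels of a single quaternionic output are lost. For a generic plant with $n$ states, tolerating the loss of any one channel requires exactly $\lceil 4n/3\rceil-1$ states. If any two channels may be lost, the least order grows like $\sigma^{(3n-1)/2}$, up to logarithmic factors, for almost every plant, and like $\sigma^{2n-1}$ for a dense set of plants.**

## I. INTRODUCTION

A quaternionic observer gain has more freedom than its poles use. For a plant with $n$ states and one output, the gain has $4n$ real parameters, while $n$ right-eigenvalue classes have only $2n$. Sebek [1] showed how to assign any companion polynomial to the error dynamics and gave an Ackermann formula for real-coefficient targets; the state-feedback version is in [2]. The target polynomial determines the gain, but a nonreal spectrum does not determine the polynomial.

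The remaining freedom matters because one quaternionic output consists of four real channels. Two gains with the same spectrum can give a stable and an unstable observer once a channel is lost. We therefore ask: *how many states does one fixed quaternionic observer need to keep the decay rate $\sigma$, whichever $r$ or fewer channels are lost?* We consider time-invariant Luenberger observers whose quaternionic gain may be dynamic. For large $\sigma$, the answer is as follows.

| Channels lost | Least order | Observable plants covered |
|---|---|---|
| none | $n$ | all, by [1] |
| at most one | $\lceil 4n/3\rceil-1$ | generic |
| at most two | $\sigma^{(3n-1)/2}$, up to logarithmic factors | almost all |
| at most two | $\sigma^{2n-1}$, up to constant factors | a dense set |
| at most three | no such observer exists | all |

For one channel we also give the exact order for nongeneric plants. For two channels we show that, for a generic plant, the order is comparable to a distance from a lattice. It therefore depends on the arithmetic of the plant poles.

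For real multivariable loops, stability under such failures is called *integrity*; see [3]–[5] for conditions and constructions. Our two-channel problem leads to interpolation by rational functions with stable zeros and poles. That problem underlies strong stabilization [6], its degree is not bounded by the number of nodes [7], and it is often treated by taking logarithms [8]. We also use omitted-value arguments, familiar from simultaneous stabilization [9], and the nondivergence theorem of Kleinbock and Margulis [10].

To our knowledge, channel loss has not been studied for observers over $\mathbb H$, and the order laws for one and two lost channels are new.

## II. POLYNOMIALS OVER QUATERNIONS

*Notation:* The indeterminate $\lambda$ commutes with quaternions. For $f\in\mathbb H[\lambda]$, subscripts denote coefficients and superscripts denote real components:
$$f=\sum_j f_j\lambda^j=f^{(0)}+f^{(1)}\mathbf i+f^{(2)}\mathbf j+f^{(3)}\mathbf k .$$
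We also write $\operatorname{Re}f=f^{(0)}$. The norm polynomial $f\bar f=\sum_l (f^{(l)})^2$ is real, nonnegative on $\mathbb R$, and multiplicative in $f$. The imaginary unit of the $\lambda$-plane is $\iota$, and it commutes with $\mathbf i,\mathbf j,\mathbf k$. For $\sigma>0$, a real or complex polynomial is *$\sigma$-stable* if all its zeros satisfy $\operatorname{Re}\lambda<-\sigma$.

*Right zeros:* A right zero of $f$ is a quaternion $\alpha$ with $\sum_j f_j\alpha^j=0$. Right zeros of $f$ are right zeros of every left multiple $\eta f$. The right zeros of a nonzero polynomial of degree $d$ lie in at most $d$ similarity classes [11].

The first lemma is known; see, e.g., [12].

**Lemma 1** (*Ordered factorization*). Let $\eta\in\mathbb H[\lambda]$ be monic of degree $d$. Write $\eta\bar\eta=\pi_1\cdots\pi_d$, in any order, with monic real quadratics $\pi_k$ that are nonnegative on $\mathbb R$. Then $\eta=(\lambda-\alpha_1)\cdots(\lambda-\alpha_d)$, where $\lambda-\alpha_k$ has norm polynomial $\pi_k$.

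*Proof:* Let $r$ be the remainder of $\eta$ modulo $\pi_1$. Then $\pi_1$ divides $r\bar r$. If $r\ne0$, it follows that $r=(\lambda-\alpha_1)r_1$, where $\lambda-\alpha_1$ has norm $\pi_1$. If $r=0$, take any $\lambda-\alpha_1$ with that norm. In both cases $\lambda-\alpha_1$ left-divides $r$ and $\pi_1$, hence $\eta$. Continue by induction. ∎

**Lemma 2** (*One escaping class*). Let $\eta_t\in\mathbb H[\lambda]$ be monic of degree $d$, and let the real part of its $\lambda^{d-1}$ coefficient tend to $c$ as $t\to\infty$. Suppose $\epsilon_t\eta_t\to\psi$, where $0<\epsilon_t\to0$ and $\deg\psi=d-1$. Then $2d-2$ zeros of $\eta_t\bar\eta_t$ tend to the zeros of $\psi\bar\psi$. The real parts of the other two tend to $-c-\Sigma/2$, where $\Sigma$ is the sum of the zeros of $\psi\bar\psi$.

*Proof:* The first claim is continuity of zeros. The other two zeros tend to infinity. Since $\eta_t\bar\eta_t$ is real and nonnegative, they form a conjugate pair or a double real zero, so their real parts agree. The sum of all zeros tends to $-2c$. ∎

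**Lemma 3** (*Real-part equation*). Let $a\in\mathbb H[\lambda]$ be monic of degree $n\ge1$, and suppose its four components have no common zero. For each $j\ge0$ there is $\beta_j\in\mathbb H[\lambda]$ with
$$\operatorname{Re}(\beta_j a)=\lambda^j,\qquad \deg\beta_j\le\max(j-n,\,n-1).$$
For $j\ge2n$, it is monic of degree $j-n$.

*Proof:* Solve $\beta^{(0)}a^{(0)}-\sum_{l=1}^3\beta^{(l)}a^{(l)}=\lambda^j$ by Bézout's identity. Reduce $\beta^{(1)},\beta^{(2)},\beta^{(3)}$ modulo the monic polynomial $a^{(0)}$, adjusting $\beta^{(0)}$ accordingly. Then $\beta^{(0)}a^{(0)}-\lambda^j$ has degree at most $2n-2$, which gives both claims. ∎

## III. OBSERVERS WITH LOST CHANNELS

*Model:* The plant is $\dot x=Ax+Bu$, $y=Cx+Du$, with $x\in\mathbb H^n$, $y\in\mathbb H$, and $(A,C)$ observable. We regard $\mathbb H^n$ as a right $\mathbb H$-module.

*Companion polynomial:* By [1], there is a unique $T$ such that $CT=e_n^{\mathsf T}$ and $T^{-1}AT$ is in observable companion form. This matrix has ones on the subdiagonal, last column $-[a_0,\dots,a_{n-1}]^{\mathsf T}$, and zeros elsewhere. The companion polynomial is $a=a_0+\dots+a_{n-1}\lambda^{n-1}+\lambda^n$. With $r_n=[1,\lambda,\dots,\lambda^{n-1}]$, direct multiplication gives
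$$C(\lambda I-A)^{-1}=a^{-1}r_nT^{-1}.\tag{1}$$
The words *generic*, *almost every* and *dense* refer to $(a_0,\dots,a_{n-1})\in\mathbb R^{4n}$. Generic means outside a proper real algebraic subset.

*Observer:* An observer of order $N=n+m$ has the form
$$\begin{aligned}\dot{\hat x}&=A\hat x+Bu+Hw+L\varepsilon,\qquad \dot w=Fw+G\varepsilon,\\ \varepsilon&=\Pi(y-C\hat x-Du),\end{aligned}\tag{2}$$
with $w\in\mathbb H^m$ and constant quaternionic matrices $F,G,H,L$. The map $\Pi$ sets the lost components of the innovation to zero. Thus it is the orthogonal projection of $\mathbb H=\mathbb R^4$ whose kernel $W$ is spanned by the lost units among $1,\mathbf i,\mathbf j,\mathbf k$. The observer of [1] is the case $m=0$, $\Pi=I$.

The error $(x-\hat x,-w)$ evolves under the real-linear map $A_e-L_e\Pi C_e$, where
$$A_e=\begin{bmatrix}A&H\\0&F\end{bmatrix},\qquad L_e=\begin{bmatrix}L\\G\end{bmatrix},\qquad C_e=[\,C\ \ 0\,].$$
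Let $\chi_W$ be the characteristic polynomial of this map on $\mathbb R^{4N}$.

**Definition 1** (*Least tolerant order*). $N_r(\sigma)$ is the least order of an observer (2) for which $\chi_W$ is $\sigma$-stable for every set of at most $r$ lost channels. It is $\infty$ if there is no such observer.

**Lemma 4** (*Polynomial description of observers*).

1) In an observer attaining $N_r(\sigma)$, the pair $(A_e,C_e)$ is observable.
2) If $(A_e,C_e)$ is observable, its companion polynomial is $qa$, with $q$ monic of degree $m$.
3) For all monic $q,p\in\mathbb H[\lambda]$ of degrees $m$ and $n+m$, there is an observer in which $(A_e,C_e)$ and $(A_e-L_eC_e,C_e)$ have companion polynomials $qa$ and $p$.

*Proof:* *(1) Removal of hidden states.* The unobservable subspace of $(A_e,C_e)$ is invariant under every $A_e-L_e\Pi C_e$ and meets $\mathbb H^n\oplus0$ trivially. In the quotient by it, $\mathbb H^n$ has a complement inside $\ker C_e$, because $C\ne0$. The quotient is therefore again of the form (2), and its poles are among the original ones. By minimality, the unobservable subspace is zero.

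*(2) Divisibility.* Let $b$ be the companion polynomial of $(A_e,C_e)$. By (1), the row $bC_e(\lambda I-A_e)^{-1}$ is polynomial. Its first block is $ba^{-1}r_nT^{-1}$. Multiplying this block by $Te_1$ shows that $ba^{-1}$ is polynomial.

*(3) Realization.* For $m>0$, let $F$ be the observable companion matrix of $q$ and put $H=Te_1e_m^{\mathsf T}$. Then
$$C_e(\lambda I-A_e)^{-1}=(qa)^{-1}[\,qr_nT^{-1}\ \ r_m\,].$$
The entries are right-independent over $\mathbb H$, so the pair is observable. One entry is $(qa)^{-1}$, so the companion polynomial is $qa$. Finally, for any $m\ge0$, the coefficient update of [1] assigns $p$: in companion coordinates, $L_e$ lists the coefficients of $p-qa$. ∎

## IV. ERROR POLES AFTER A LOSS

All failure modes are governed by a single quaternionic polynomial.

**Theorem 1** (*Factorization of the error poles*). Let $(A_e,C_e)$ be observable, let $q,p$ be as in Lemma 4, and put
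$$f=\bar p\,q\,a .$$
Then
$$\chi_W=\begin{cases}(p\bar p)^2,&\dim W=0,\\ p\bar p\,f^{(0)},&\dim W=1,\\ (f^{(0)})^2+(f^{(l)})^2,&\dim W=2,\\ q\bar q\,a\bar a\,f^{(0)},&\dim W=3.\end{cases}\tag{3}$$
In the third line, $l=1,2,3$ according as $W$ or $W^\perp$ is spanned by $\{1,\mathbf i\}$, $\{1,\mathbf j\}$ or $\{1,\mathbf k\}$.

*Proof:* *Reduction to a principal minor.* Let $\mathsf L_g$ be the real $4\times4$ matrix of left multiplication by $g$. In companion coordinates, $A_e-L_e\Pi C_e$ is the block companion matrix of the monic matrix polynomial $\mathsf L_p\Pi+\mathsf L_{qa}(I-\Pi)$. Hence $\chi_W$ is the determinant of this polynomial. For real $\lambda$ with $p(\lambda)\neq0$, factoring out $\mathsf L_p$ gives
$$\chi_W=|p|^4\det\bigl(\Pi+|p|^{-2}\mathsf L_f(I-\Pi)\bigr).$$
This is $|p|^{4-2\dim W}$ times the principal minor of $\mathsf L_f$ indexed by the lost channels.

*The minors.* The matrix $\mathsf L_f-f^{(0)}I$ is skew-symmetric, and its entry for two distinct units spanning $W$ is $\pm f^{(l)}$. This gives the minors of sizes one and two. Since $\det\mathsf L_f=|f|^4$ and $\mathsf L_f\mathsf L_{\bar f}=|f|^2I$, each principal minor of size three is $|f|^2f^{(0)}$. ∎

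*Remark 1.* The last line of (3) settles the loss of three channels. If $a\bar a$ is not $\sigma$-stable, then $N_3(\sigma)=\infty$. Otherwise $L=0$ gives $N_3(\sigma)=n$.

*Remark 2.* For the Ackermann gain of [1], $q=1$ and $p$ is real, so $f^{(0)}=p\,a^{(0)}$. After any single loss, the zeros of $a^{(0)}$ are error poles, however fast the target is.

*Example 1.* Let $A=1+\mathbf i$ and $C=1$. Every Ackermann gain leaves the pole $+1$ after a single loss. The gains $L=6-8\mathbf i$ and $L=6+10\mathbf i$ both assign the class $[-5+9\mathbf i]$. They give $f^{(0)}=(\lambda+2)^2$ and $f^{(0)}=\lambda^2+4\lambda-14$, respectively. The first observer survives every single loss, and the second survives none.

Our designs construct the product $\eta=\bar pq$ and factor it afterwards. Lemmas 1 and 4 give the following rule.

**Corollary 1** (*Design rule*). Let $N\ge n$, and let $\eta\in\mathbb H[\lambda]$ be monic of degree $2N-n$. Suppose at least $2N$ zeros of $\eta\bar\eta$ satisfy $\operatorname{Re}\lambda<-\sigma$. Then there is an observer of order $N$ with $p\bar p$ $\sigma$-stable and $f=\eta a$.

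## V. LOSS OF ONE CHANNEL

The number of additional states is an index of $a$, akin to the minimal indices of Forney [13].

**Definition 2** (*Loss index*). The loss index $\mu$ is the least degree of a nonzero $\xi\in\mathbb H[\lambda]$ for which $\operatorname{Re}(\xi a)$ is constant, possibly zero.

If the components of $a$ have a common zero, it is a zero of every $f^{(0)}$, and $N_1(\sigma)=\infty$ for large $\sigma$. The next theorem covers all other plants.

**Theorem 2** (*Exact order for one lost channel*). Suppose the components of $a$ have no common zero.

1) $N_1(\sigma)\le n+\mu$ for every $\sigma>0$, with equality for all sufficiently large $\sigma$.
2) $n+\mu\le\lceil4n/3\rceil-1$, with equality for generic $a$.

*Proof:* By (3), the requirement is that $p\bar p$ and $f^{(0)}$ be $\sigma$-stable.

*Lower bound.* Suppose observers with a fixed $m$ attain $N_1(\sigma)$ along a sequence $\sigma\to\infty$. By Lemma 1, $\bar p=\prod_k(\lambda-\alpha_k)$ with $|\alpha_k|>\sigma$. Along a subsequence, $\bar p/\prod_k|\alpha_k|$ tends to a nonzero constant, and $q/\max_j|q_j|$ tends to a nonzero polynomial. Hence positive multiples of $f^{(0)}$ tend to $\operatorname{Re}(\xi a)$ for some $\xi\ne0$ of degree at most $m$. The zeros of $f^{(0)}$ tend to infinity. By Hurwitz's theorem, the limit is zero-free or identically zero, and so it is constant. Thus $m\ge\mu$.

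*Two auxiliary polynomials.* Put $N=n+\mu$ and
$$\phi_j=3^{4N^2-j^2},\qquad \phi(\zeta)=\sum_{j=0}^{2N}\phi_j\zeta^j,\qquad \gamma(\zeta)=\sum_{j=0}^{N-1}\phi_j\zeta^j .$$
At $\zeta=-9^j$, the $j$th term outweighs all others together, because $2\sum_{i\ge1}3^{-i^2}<1$. The resulting sign changes show that $\phi$ and $\gamma$ have only negative real zeros. The zeros of $\gamma$ sum to $-3^{2N-3}$, or to $0$ if $N=1$.

*Construction.* Choose $\xi$ of degree $\mu$, scaled so that $\operatorname{Re}(\xi a)=\delta\in\{0,1\}$. For $\tau>0$, put $M=\tau^{(1-\delta)n}$ and
$$\eta=M\tau^{2N}\gamma(\lambda/\tau)\,\xi+\sum_{j=\delta N}^{2N}\phi_j\tau^{2N-j}\beta_j ,\tag{4}$$
with $\beta_j$ from Lemma 3. Then $\eta$ is monic of degree $d=2N-n$, and
$$\operatorname{Re}(\eta a)=\tau^{2N}\phi(\lambda/\tau).\tag{5}$$
This polynomial is $\sigma$-stable for large $\tau$.

*Zeros of the norm polynomial.* Substitute $\lambda=\tau\zeta$. The $j$th term of the sum in (4) then has coefficients of size $O(\tau^{2N-j+\max(j-n,n-1)})$. Since $j\ge\delta N\ge\delta n$, this is $O(M\tau^{2N-1})$. Therefore
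$$M^{-1}\tau^{-2N-\mu}\eta(\tau\zeta)\longrightarrow\gamma(\zeta)\zeta^\mu\xi_\mu ,$$
a polynomial of degree $d-1$. By (5), $\operatorname{Re}\eta_{d-1}=3^{4N-1}\tau-\operatorname{Re}a_{n-1}$.

Apply Lemma 2 to $\tau^{-d}\eta(\tau\zeta)$. Its norm polynomial has $2N-2$ zeros tending to those of $\gamma^2$. Two further zeros have limiting real part at most $-3^{4N-1}+3^{2N-3}<0$. For large $\tau$, at least $2N$ zeros of $\eta\bar\eta$ thus satisfy $\operatorname{Re}\lambda<-\sigma$. Corollary 1 completes the proof of 1).

*Size of the index.* For $\deg\xi\le m$, constancy of $\operatorname{Re}(\xi a)$ imposes $n+m$ homogeneous real linear equations on $4(m+1)$ unknowns. A nonzero solution exists for $m=\lceil n/3\rceil-1$. This proves the bound, with equality when $n\le3$.

For $n\ge4$, let $m=\lceil n/3\rceil-2$ and consider
$$a=\lambda^n+\mathbf i\lambda+\mathbf j\lambda^{m+2}+\mathbf k\lambda^{2m+3}.$$
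The four products $\xi^{(l)}a^{(l)}$ occupy the disjoint degree ranges $[n,n+m]$, $[1,m+1]$, $[m+2,2m+2]$ and $[2m+3,3m+3]$. The linear system therefore has full column rank for this $a$, and hence for generic $a$. ∎

*Remark 3.* We have $\mu=0$ exactly when $\operatorname{Im}a_1,\dots,\operatorname{Im}a_{n-1}$ span at most a plane. Under the hypothesis of Theorem 2, this is the condition for constant gains to reach every decay rate. It always holds for $n\le3$ and fails generically for $n\ge4$.

## VI. INTERPOLATION WITH DISTANT ZEROS AND POLES

The two-channel problem will reduce to a scalar interpolation problem, which we treat first.

*Notation:* Let $Z$ be the set of $z\in\mathbb C^n$ for which $z_1,\bar z_1,\dots,z_n,\bar z_n$ are distinct. Let $\mathcal P$ be the space of real polynomials of degree less than $2n$. For $z\in Z$, the evaluation map $\theta\mapsto(\theta(z_k))_k$ is a real isomorphism from $\mathcal P$ to $\mathbb C^n$. Constants may depend on the interpolation data, but not on $\sigma$.

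**Definition 3** (*Lattice distance*). For $z\in Z$ and $\rho\in(\mathbb C\setminus\{0\})^n$, put
$$\Delta_\sigma(z,\rho)=\min\Bigl\{\max_{0\le j<2n}\sigma^j|\theta_j|\ :\ \theta\in\mathcal P,\ \ (e^{\theta(z_k)})_k=\pm\rho\Bigr\}.$$

The admissible $\theta$ form two translates of a lattice, so the minimum exists. It is nondecreasing in $\sigma$.

**Lemma 5** (*Degree of an interpolant*). Fix $z,\rho$. There is $c>0$ such that the following hold for all large $\sigma$.

1) For each integer $K\ge c(1+\Delta_\sigma)$, there is a $\sigma$-stable real polynomial $g$ of degree $2nK$ with $g(z_k)=\rho_k(2+z_k/\sigma)^{2nK}$ for all $k$.
2) Let $g,\tilde g$ be real polynomials of degree at most $J$, where $J\ge1$, with no zeros in $|\lambda|\le\sigma/2$. If $|g(z_k)/\tilde g(z_k)-\rho_k|\le\sigma^{-2n}$ for all $k$, then $\Delta_\sigma\le cJ$.

*Proof:* *(1) Interpolating a $K$th root.* Let $\theta$ attain $\Delta_\sigma$. Then $|\theta(\sigma\zeta)|/K\le2n/c$ for $|\zeta|\le1$. Let $R\in\mathcal P$ interpolate
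$$\Phi(\zeta)=(\zeta+2)^{2n}\bigl(e^{\theta(\sigma\zeta)/K}-1\bigr)$$
at the nodes $z_k/\sigma$ and $\bar z_k/\sigma$, which lie in $|\zeta|\le1/2$. Hermite's integral formula on $|\zeta|=1$ bounds the coefficients of $R$ by $\max_{|\zeta|=1}|\Phi|$ times a constant depending only on $n$. For large $c$, all zeros of $P=(\zeta+2)^{2n}+R$ therefore satisfy $|\zeta+2|<1$. Take $g=\pm P(\lambda/\sigma)^K$.

*(2) Taking the logarithm.* For one choice of sign, $\log(\pm g/\tilde g)=\sum_j\psi_j\lambda^j$ has real coefficients. Summing over the zeros of $g$ and $\tilde g$ gives $|\psi_j|\le2J(2/\sigma)^j$ for $j\ge1$.

Let $\theta\in\mathcal P$ interpolate this logarithm at the $z_k$. The interpolant of $\lambda^j$ has coefficients $O(\max_k|z_k|^j)$. The terms with $j\ge2n$ therefore contribute $O(J\sigma^{-2n})$ in total, and $\theta_j=O(J\sigma^{-j})$ for $1\le j<2n$. Since $\operatorname{Re}\theta(z_1)$ is bounded, also $\theta_0=O(J)$. A correction with coefficients $O(\sigma^{-2n})$ makes $\theta$ admissible in Definition 3. ∎

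*Nondivergence:* We use [10, Theorem 5.2] in the following form, specialized to polynomial maps. Let $\mathcal B\subset\mathbb R^{2n}$ be a ball. Let $h(z)$ be an $n\times n$ matrix of real polynomials that is invertible on the concentric ball $3^n\mathcal B$. Suppose that $0<r\le1/n$ and
$$\sup_{z\in\mathcal B}\|h(z)v\|\ge r\quad\text{for all }0\ne v\in\textstyle\bigwedge^i\mathbb Z^n,\ 1\le i\le n.\tag{6}$$
Then, for $0<\epsilon\le r$, the set of $z\in\mathcal B$ for which $h(z)\mathbb Z^n$ has a nonzero vector shorter than $\epsilon$ has measure at most $c(\epsilon/r)^\omega|\mathcal B|$. Here $c,\omega>0$ depend only on $n$ and the degree of $h$.

**Lemma 6** (*Growth of the lattice distance*). Put $\kappa=(3n-1)/2$. There is $c_n>0$ such that, as $\sigma\to\infty$:

1) For all $z\in Z$ and all $\rho$, $\Delta_\sigma=O(\sigma^{2n-1})$.
2) For $z\in Z\cap\mathbb Q(\iota)^n$ and almost every $\rho$, $\liminf\Delta_\sigma/\sigma^{2n-1}>0$.
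3) For almost every $z$ and almost every $\rho$, $\liminf\Delta_\sigma(\log\sigma)^2/\sigma^{\kappa}>0$.
4) For almost every $z$ and all $\rho$, $\Delta_\sigma=O(\sigma^\kappa(\log\sigma)^{c_n})$.

*Proof:* *(1) A fixed solution.* Use any one admissible $\theta$ for all $\sigma$.

*(2) Rational nodes.* The evaluation map has a rational matrix, and the values of two admissible polynomials at $z_k$ differ by elements of $\pi\iota\mathbb Z$. Hence all admissible coefficients $\theta_{2n-1}$ lie in one coset of a discrete subgroup of $\mathbb R$. They are bounded away from zero unless one of them vanishes. In that case $\pm\rho$ lies in a smooth image of the hyperplane $\theta_{2n-1}=0$, which is a null set.

*Coordinates for (3) and (4).* Let $V(z)=[\operatorname{Re}(z_k^j)]$, with $1\le k\le n$ and $0\le j<n$. Its determinant is a polynomial that is nonzero at distinct real nodes, so we may assume $V(z)$ is invertible. Then
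$$\operatorname{Re}\theta(z_1),\dots,\operatorname{Re}\theta(z_n),\ \theta_n,\dots,\theta_{2n-1}\tag{7}$$
are linear coordinates on $\mathcal P$. Note that $\sum_{j=n}^{2n-1}j=n\kappa$. By monotonicity, it suffices to consider $\sigma=2^l$.

*(3) Volume bound.* Restrict $\rho$ to a compact subset of $(\mathbb C\setminus\{0\})^n$, so that the first $n$ coordinates in (7) are bounded. If $\Delta_\sigma\le\sigma^\kappa l^{-2}$, some admissible $\theta$ satisfies $|\theta_j|\le\sigma^{\kappa-j}l^{-2}$ for $j\ge n$. These conditions define a box of volume $O(l^{-2n})$. The map $\theta\mapsto(e^{\theta(z_k)})_k$ has bounded Jacobian on the box, so the corresponding $\rho$ form a set of measure $O(l^{-2n})$. Apply the Borel–Cantelli lemma and exhaust by compact sets.

*(4) The branch lattice.* For $y\in\mathbb R^n$, define $\theta^y\in\mathcal P$ by $\theta^y(z_k)=2\pi\iota y_k$. Put
$$\Gamma(z)y=(\theta^y_n,\dots,\theta^y_{2n-1})^{\mathsf T},\qquad E_\sigma=\operatorname{diag}(\sigma^{j-\kappa})_{j=n}^{2n-1}.$$
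Then $\det E_\sigma=1$, and $\Gamma(z)$ is invertible by (7). Let $s(z)$ be the determinant of the evaluation map. The matrix $h(z)=s(z)E_\sigma\Gamma(z)$ is polynomial in $(\operatorname{Re}z,\operatorname{Im}z)$, of degree bounded in terms of $n$. Fix a ball $\mathcal B$ such that $s\det V\ne0$ on the closure of $3^n\mathcal B$.

*Verification of (6).* Let $\Omega_i(z)$ be the exterior product of the last $i$ rows of $\Gamma(z)$. Since $\Omega_i$ is rational, its values on $\mathcal B$ and on $Z$ span the same nonzero space. Permuting the nodes permutes the columns of $\Gamma$. Conjugating $z_k$ changes the sign of column $k$. The span is therefore invariant under all signed permutations.

Sign changes act by distinct characters on the standard basis vectors of the $i$th exterior power, so the span contains one of these vectors. By permutations it contains all of them. Consequently,
$$\sup_{z\in\mathcal B}|\Omega_i(z)v|\ge c\|v\|\qquad\text{for all }v\in\textstyle\bigwedge^i\mathbb R^n,$$
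with some $c>0$. One coordinate of $h(z)v$ equals $s(z)^i\sigma^{i(n-i)/2}\Omega_i(z)v$. Thus (6) holds with $r$ independent of $\sigma\ge1$.

*Choice of the branches.* Apply nondivergence with $\epsilon=l^{-2/\omega}$, and then Borel–Cantelli. For almost every $z\in\mathcal B$, the shortest nonzero vector of $E_\sigma\Gamma(z)\mathbb Z^n$ has length at least a constant times $l^{-2/\omega}$. The covolume of this lattice does not depend on $\sigma$. By Minkowski's second theorem, its covering radius is $O(l^{c_n})$ with $c_n=2n/\omega$.

Adding a suitable $\theta^y$, $y\in\mathbb Z^n$, to any admissible polynomial therefore gives an admissible $\theta$ with $\theta_j=O(\sigma^{\kappa-j}l^{c_n})$ for $j\ge n$. By (7) and $\kappa\ge n$, its remaining coefficients are $O(\sigma^{\kappa-n}l^{c_n})$. Hence $\Delta_\sigma=O(\sigma^\kappa l^{c_n})$. Countably many balls $\mathcal B$ cover almost all of $Z$. ∎

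## VII. LOSS OF TWO CHANNELS

Suppose $a\bar a$ has simple zeros. They are then nonreal, say $z_k,\bar z_k$ with $\operatorname{Im}z_k>0$, and the components of $a$ have no common zero. By Lemma 1, $a$ has right zeros
$$\alpha_k=\operatorname{Re}z_k+\mathbf u_k\operatorname{Im}z_k,\qquad k=1,\dots,n,$$
where the $\mathbf u_k$ are imaginary units.

**Definition 4** (*Regular plant*). The plant is *regular* if $a\bar a$ has simple zeros and no $\mathbf u_k$ equals $\pm\mathbf i$, $\pm\mathbf j$ or $\pm\mathbf k$.

Generic plants are regular. Complete $\mathbf u_k$ to an orthonormal triple of imaginary units $\mathbf u_k,\mathbf v_k,\mathbf w_k=\mathbf u_k\mathbf v_k$, and put $\nu_k=\mathbf v_k-\iota\mathbf w_k$. For a regular plant, all three components of $\nu_k$ are nonzero. The ratios
$$\rho_k=\nu_k^{(1)}/\nu_k^{(3)},\qquad \rho_k'=\nu_k^{(2)}/\nu_k^{(3)}$$
depend only on $\mathbf u_k$.

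A polynomial $f\in\mathbb H[\lambda]$ is a left multiple of $a$ if and only if
$$f(z_k)\in f^{(0)}(z_k)(1+\iota\mathbf u_k)+\mathbb C\nu_k,\qquad k=1,\dots,n.\tag{8}$$
To see this, write $f(z_k)=P+\iota Q$ with $P,Q\in\mathbb H$. The right value of $f$ at $\alpha_k$ is $P+Q\mathbf u_k$. The solutions of $P+Q\mathbf u_k=0$ form a complex plane spanned by $1+\iota\mathbf u_k$ and $\nu_k$. So (8) says that all $\alpha_k$ are right zeros of $f$. In that case the remainder of $f$ on right division by $a$ has degree less than $n$ and zeros in $n$ classes, so it vanishes.

**Theorem 3** (*Order for two lost channels*). For every regular plant there is $c>0$ such that, for all sufficiently large $\sigma$,
$$c^{-1}N_2(\sigma)\le 1+\Delta_\sigma(z,\rho)+\Delta_\sigma(z,\rho')\le c\,N_2(\sigma).$$

*Proof:* By (3), the requirement is that $p\bar p$, $f^{(0)}$ and the three polynomials $f^{(0)}+\iota f^{(l)}$ be $\sigma$-stable. Constants depend only on the plant unless stated otherwise.

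*A purely imaginary multiple of $a$.* Choose $K=O(1+\Delta_\sigma(z,\rho)+\Delta_\sigma(z,\rho'))$ large enough for Lemma 5(1) to apply to both $\rho$ and $\rho'$. Let $g^{(1)},g^{(2)}$ be the resulting polynomials. Put $N=2nK$, $g^{(3)}=(2+\lambda/\sigma)^N$, and
$$g=g^{(1)}\mathbf i+g^{(2)}\mathbf j+g^{(3)}\mathbf k .$$
Then $g(z_k)\in\mathbb C\nu_k$. By (8), $g=\xi a$ with $\deg\xi=N-n$.

*Construction.* For parameters $\tau>\sigma$ and $M>0$, put
$$\gamma=(\lambda+2\sigma)^{N-1},\qquad h=(\lambda+2\sigma)^{2N-1}(\lambda+\tau),\qquad \eta=M\gamma\xi+\sum_{j=0}^{2N}h_j\beta_j .$$
Then $\eta$ is monic of degree $2N-n$, and $f=\eta a$ has the $\sigma$-stable real part $f^{(0)}=h$.

Let $M\to\infty$. The monic polynomial $f^{(0)}+\iota f^{(l)}$ has degree $2N$, and after division by $M$ it tends to $\iota\gamma g^{(l)}$. Thus $2N-1$ of its zeros tend to those of a $\sigma$-stable polynomial. The real part of the sum of all its zeros is $-h_{2N-1}=-\tau-2\sigma(2N-1)$. The real part of the last zero therefore tends to $-\tau$ plus a quantity independent of $\tau$.

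The second-highest coefficient of $\eta$ has real part $h_{2N-1}-\operatorname{Re}a_{n-1}$. By Lemma 2, $2N-2$ zeros of $\eta\bar\eta$ tend to $-2\sigma$, and two more have limiting real part $-\tau$ plus a quantity independent of $\tau$. Choose $\tau$ large and then $M$ large. Corollary 1 gives $N_2(\sigma)\le2nK$, which is the first inequality.

*Omitted values.* Conversely, take an observer of order $N=N_2(\sigma)$. The functions
$$t_l=f^{(l)}/f^{(0)},\qquad l=1,2,3,$$
are holomorphic in $|\lambda|<\sigma$ and omit $\pm\iota$ there. We use Landau's theorem in the following form [14]: a holomorphic function $\varphi$ on the unit disc that omits $0$ and $1$ satisfies
$$|\varphi'(0)|\le2|\varphi(0)|\bigl(\bigl|\log|\varphi(0)|\bigr|+5\bigr).$$
Apply it to $(1+\iota t_l)/2$ on discs of radius $\sigma/2$. With $\Lambda_l=\log(2+|t_l|)$, we obtain
$$|t_l'|\le c_0\sigma^{-1}(2+|t_l|)\Lambda_l\qquad\text{on }|\lambda|\le\sigma/2 .\tag{9}$$
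Thus $\log\Lambda_l$ is $(c_0/\sigma)$-Lipschitz on this disc, and any two values of $\Lambda_l$ there have ratio at most $e^{c_0}$.

*The ratios are exponentially large.* Put $\Lambda=\max_l\Lambda_l(0)$. If $\Lambda\le\sigma$, integrating (9) from $0$ to $z_1$ gives
$$t_l(z_1)-t_l(0)=O\bigl((\Lambda/\sigma)(2+|t_l(0)|)\bigr).$$
The numbers $t_l(0)$ are real, so
$$1+\sum_lt_l(z_1)^2=\Bigl(1+\sum_lt_l(0)^2\Bigr)\bigl(1+O(\Lambda/\sigma)\bigr).$$
The left side is zero, because $a\bar a$ divides $f\bar f$. Hence in all cases $\Lambda\ge c_1\sigma$ with $c_1>0$. One of the $t_l$ is therefore exponentially large in $\sigma$ throughout $|\lambda|\le\sigma/2$.

By (8),
$$(t_1,t_2,t_3)(z_k)=\iota\mathbf u_k+s_k\nu_k\tag{10}$$
for some $s_k\in\mathbb C$, so every $s_k$ is exponentially large. No component of $\nu_1$ vanishes. All three $t_l$ are therefore exponentially large at $z_1$, and hence on the whole disc.

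*Conclusion.* The real polynomials $f^{(1)},f^{(2)},f^{(3)}$ have degree at most $2N$ and no zeros in $|\lambda|\le\sigma/2$. By (10), for some $c_2>0$,
$$\frac{f^{(1)}(z_k)}{f^{(3)}(z_k)}=\rho_k+O(e^{-c_2\sigma}),\qquad \frac{f^{(2)}(z_k)}{f^{(3)}(z_k)}=\rho_k'+O(e^{-c_2\sigma}).$$
Lemma 5(2) shows that both lattice distances are $O(N)$. ∎

**Theorem 4** (*Growth laws for two lost channels*). Fix $n\ge1$.

1) There is $c>0$, depending only on $n$, such that for almost every plant and all sufficiently large $\sigma$,
$$\sigma^{(3n-1)/2}(\log\sigma)^{-c}\le N_2(\sigma)\le\sigma^{(3n-1)/2}(\log\sigma)^{c}.$$
2) Every regular plant satisfies $N_2(\sigma)=O(\sigma^{2n-1})$.
3) Let $z_1,\dots,z_n$ be distinct points of the upper half-plane with rational real and imaginary parts. For almost every $(\mathbf u_1,\dots,\mathbf u_n)$, the ratio $N_2(\sigma)/\sigma^{2n-1}$ stays between two positive constants for large $\sigma$. These plants form a dense set.

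*Proof:* *Transfer of null sets.* Pairwise nonsimilar right zeros $\alpha_1,\dots,\alpha_n$ determine the monic polynomial $a$ through a real linear system, which is nonsingular by [11]. Thus $(z,\mathbf u)\mapsto a$ is a smooth map between manifolds of dimension $4n$, and its image contains all regular plants. It sends null sets to null sets and dense sets to dense sets.

The map $\mathbf u_k\mapsto\mathbb C\nu_k$ is a diffeomorphism from the sphere onto the projective conic $\sum_l(\nu^{(l)})^2=0$. On this conic, $\nu^{(1)}/\nu^{(3)}$ is a nonconstant rational function. Hence a property that holds for almost every $\rho$ holds for almost every $\mathbf u$.

*The bounds.* Insert Lemma 6 into Theorem 3. Its parts 3) and 4) give statement 1), after enlarging the exponent of the logarithm to absorb constants. Its parts 1) and 2) give statements 2) and 3). ∎

*Example 2.* For a generic plant with four states, an arbitrarily fast observer needs four states with all channels present and five if one channel may be lost. If two may be lost, the least order grows like $\sigma^{11/2}$, up to logarithms, for almost every plant. Arbitrarily close to each such plant is another for which it grows like $\sigma^7$.

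## VIII. CONCLUSIONS

The poles of a quaternionic observer after a channel loss depend on its full companion polynomial, beyond the right spectrum. For generic plants, one lost channel costs $\lceil n/3\rceil-1$ additional states at every sufficiently large decay rate. Two lost channels force the order to grow with the rate, and for $n\ge2$ the exponent depends on arithmetic properties of the plant. These results concern time-invariant quaternionic observers of the form (2) and a set of lost channels that is constant in time. They do not bound gain magnitudes or transients, which can be large in our constructions.

## REFERENCES

[1] M. Sebek, "Observer design over hypercomplex quaternions," arXiv:2510.15598, 2025; accepted for the European Control Conference, 2026.

[2] M. Sebek, "Quaternionic pole placement via companion forms and the Ackermann formula," *IEEE Trans. Autom. Control*, early access, 2026; arXiv:2509.21425.

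[3] M. Fujita and E. Shimemura, "Integrity against arbitrary feedback-loop failure in linear multivariable control systems," *Automatica*, vol. 24, 1988.

[4] C. A. Desoer and A. N. Gündeş, "Stability under sensor or actuator failures," in *Proc. 27th IEEE Conf. Decision and Control*, 1988.

[5] A. N. Gündeş and M. G. Kabuli, "Stabilization of linear systems under nonlinear stable diagonal perturbations," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[6] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[7] M. C. Smith and K. P. Sondergeld, "On the order of stable compensators," *Automatica*, vol. 22, 1986.

[8] C. Ganesh and J. B. Pearson, "Design of optimal control systems with stable feedback," in *Proc. American Control Conf.*, 1986.

[9] A. Eremenko, "Simultaneous stabilization, avoidance and Goldberg's constants," arXiv:1208.0778, 2012.

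[10] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.

[11] B. Gordon and T. S. Motzkin, "On the zeros of polynomials over division rings," *Trans. Amer. Math. Soc.*, vol. 116, 1965.

[12] G. Hegedüs, J. Schicho, and H.-P. Schröcker, "Factorization of rational curves in the Study quadric," *Mech. Mach. Theory*, vol. 69, 2013.

[13] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[14] J. A. Hempel, "The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky," *J. London Math. Soc.*, vol. 20, 1979.
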